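# GROWTH RATES OF STATIONARY AND PERIODIC POLICIES IN DYNAMIC PROGRAMMING WITH SIGNED TRANSITION MATRICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a dynamic program with finitely many states and actions, the rows of the transition matrix are chosen independently, and the choice may be changed in every period. Veinott [15, Corollaries 4 and 5] proved that if the matrices are nonnegative, then no policy makes their products grow at a faster rate than the best stationary policy does. The row sums may be arbitrary. Blondel and Nesterov [2] later found the same result. This paper asks how much of it survives when the entries may have either sign. Signed matrices arise even in the stochastic model once the eigenvalue one is removed, and their growth rate is then the rate at which the initial state is forgotten [10].

Let $\Lambda$ be the largest growth rate of any policy, and $\lambda_N$ the largest growth rate of a policy of period $N$. Let $\kappa_N(S)$ be the smallest constant such that $\Lambda\le\kappa_N(S)\lambda_N$ for every real dynamic program with $S$ states. In Section 2 we show by example that

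$$\kappa_N(S)\ge\Big(\cot\frac{\pi}{4k}\Big)^{1/N}\ge k^{1/N},\qquad k=\lfloor S/N\rfloor\ge1. \tag{1}$$

The example has a choice in only one state. Our two theorems show that it cannot be much improved by allowing choices in all states.

In Section 4 we prove (Theorem 1) that for all $S$ and $N$,

$$\kappa_N(S)\le(8SN)^{14/N}. \tag{2}$$

Thus $\log\kappa_N(S)$ has exact order $(\log S)/N$ when $S\ge4$ and $N\le\sqrt S$. A prescribed period of order $\log S$ is therefore necessary and sufficient for Veinott's inequality to hold up to a constant factor.

The closest earlier results concern arbitrary sets of matrices, for which $\Lambda$ is the joint spectral radius [11]. Berger and Wang [1] showed that $\Lambda=\limsup\lambda_N$. Bochi [3] showed that periods bounded in terms of $S$ determine $\Lambda$ up to a factor depending on $S$. Breuillard [4] obtained the factor $2^8S^5$ from periods up to $2S^3$, and the factor 2 from periods up to $O(S^3\log S)$. In that generality all periods below $S$ can have growth rate zero while $\Lambda=1$. Morris [9] proved rapid convergence for each fixed finite set, with constants depending on the set. Independence of the rows thus reduces the required period from a power of $S$ to its logarithm, and any one period of at least that length will do.

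In Section 5 we determine the constant for stationary policies (Theorem 2). For all sufficiently large $S$,

$$\kappa_1(S)=\cot(\pi/4S).$$

Earlier comparisons of constant and varying signed perturbations include Rump's bounds [12] and Treil's proof [14] that the structured singular value has an unbounded gap to its scaling bound. Section 3 collects the tools used in both theorems, and Section 6 gives consequences for transience and for stochastic matrices.

Three points are left open. The exponent 14 in (2) is not claimed to be sharp. The bound (1) concerns one prescribed period $N$ and its divisors, not all periods up to $N$. Finally, we have not computed the threshold for $S$ in Theorem 2.

**2. Lower bounds: alternating policies.**

*Preliminaries.* In each state $s=1,\dots,S$ there is a finite set $A_s$ of actions. Action $a\in A_s$ determines real numbers $p(t\mid s,a)$, $t=1,\dots,S$. For $f\in F=\prod_sA_s$, let $P(f)$ be the matrix with entries $p(t\mid s,f(s))$. For a policy $\pi=(f_1,f_2,\dots)$, put $P^N(\pi)=P(f_1)\cdots P(f_N)$. The policy has *period* $N$ if $f_{j+N}=f_j$ for all $j$, and is *transient* if $\sum_NP^N(\pi)$ converges.

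As in [15], $|\sigma(B)|$ is the spectral radius of $B$. We write $\|B\|$ for the Euclidean operator norm and $\mathbf 1$ for a column of ones. Then

$$\lambda_N=\max_\pi|\sigma(P^N(\pi))|^{1/N},\qquad \Lambda=\lim_{N\to\infty}\max_\pi\|P^N(\pi)\|^{1/N}.$$

Clearly $\lambda_N\le\Lambda$. Both are homogeneous in the data, so to prove $\Lambda\le\kappa\lambda_N$ it suffices to show that $\lambda_N<1$ implies $\Lambda\le\kappa$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Put $\gamma_n=\cot(\pi/4n)$. The ratio $\gamma_n/n$ increases with $n$. It equals 1 for $n=1$ and exceeds $1.207$ for $n\ge2$. The *companion matrix* of $z^n+\alpha_1z^{n-1}+\dots+\alpha_n$ has first row $-(\alpha_1,\dots,\alpha_n)$, ones just below the diagonal, and zeros elsewhere.

LEMMA 1. *If $P-P'$ has rank one, and $P,P'$ have characteristic polynomials $(z-1)^n$ and $(z+1)^n$, then $|\sigma(PP')|=\gamma_n^2$.*

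PROOF. Write $P=A+ew^{T}$ and $P'=A-ew^T$. Let $q(x)=\det(I-xA)$ and $\varphi(x)=xw^T(I-xA)^{-1}e$. Then $q(1-\varphi)=(1-x)^n$ and $q(1+\varphi)=(1+x)^n$. The matrix $\begin{pmatrix}0&P\\P'&0\end{pmatrix}$ is similar to $\begin{pmatrix}A&-ew^T\\ew^T&-A\end{pmatrix}$. Taking a Schur complement gives

$$\det(I-x^2PP')=q(x)q(-x)[1-\varphi(x)\varphi(-x)]=\tfrac12[(1-x)^{2n}+(1+x)^{2n}].$$

The zeros nearest the origin are $\pm i\tan(\pi/4n)$. ∎

EXAMPLE 1. Take $kN$ states, with two actions in state 1 and one action elsewhere. Let the two transition matrices be the companion matrices of $(z^N-1)^k$ and $(z^N+1)^k$. They describe recurrences of order $k$ that run separately on the $N$ residue classes of time modulo $N$.

Under a policy of period $N$, each class always sees the same action, so $\lambda_N=1$. Now use each action for $N$ periods in turn. Each class then sees the companion matrices of $(z-1)^k$ and $(z+1)^k$ alternately, so $\Lambda^N\ge\gamma_k$ by Lemma 1. Adding zero rows and columns proves (1).

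REMARK. The companion inequality $\min_f|\sigma(P(f))|\le|\sigma(P^N(\pi))|^{1/N}$ of [15, Corollary 5] does not survive with any constant. Let the second row be $(1,0)$ and the first row be $(1,0)$ or $(1,-1)$. Both matrices have spectral radius one, and their product is nilpotent.

**3. Principal minors and majorants.**

*Principal minors.* For a complex $n\times n$ matrix $G$, let $G_J$ be the principal submatrix indexed by $J$, and let $|G|$ be the matrix of moduli. Put

$$\nu(G)=\sum_{J\ne\varnothing}|\det G_J|.$$

Suppose that every principal minor of $I+G$ has modulus at most $L\ge1$. Inclusion and exclusion gives $|\det G_J|\le2^{|J|}L$, and hence

$$\nu\big(G/(5nL)\big)\le L(e^{2/(5L)}-1)\le\tfrac12. \tag{3}$$

The next lemma is a version of Rump's bounds on cycle products [12]. We include a short proof.

LEMMA 2. *If $\nu(G)<1$, then $|G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}|\le2^k$ for all $i_1,\dots,i_k$.*

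PROOF. Let $D=\operatorname{diag}(d_1,\dots,d_n)$. By hypothesis $\det(I-DG)\neq0$ when all $|d_l|\le1$. Put $R=G(I-DG)^{-1}$, and let $m_{ij}$ be the geometric mean of $|R_{ij}|$ over the torus $|d_1|=\dots=|d_n|=1$. By subharmonicity, $|G_{ij}|\le m_{ij}$.

Fix all variables but $d=d_l$. Let $\alpha,\beta,\theta$ be the values at $d=0$ of $R_{ij}$, $R_{il}R_{lj}$ and $R_{ll}$. The determinant is a multiple of $1-d\theta$, so $|\theta|<1$. The rank one inversion formula gives

$$R_{ij}=\frac{\alpha+d(\beta-\alpha\theta)}{1-d\theta},\qquad R_{il}R_{lj}=\frac{\beta}{(1-d\theta)^2},\qquad R_{ll}=\frac{\theta}{1-d\theta}.$$

By Jensen's formula, their geometric means over $|d|=1$ are $\max(|\alpha|,|\beta-\alpha\theta|)$, $|\beta|$ and $|\theta|$. The first is at least $|\beta|/2$. Averaging logarithms over the other variables yields $m_{il}m_{lj}\le2m_{ij}$ and $m_{ll}\le1$. Apply these inequalities around the cycle. ∎

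LEMMA 3. *If $\nu(G)\le\frac12$, then $|\sigma(|G|)|\le4(1+\log2n)^2$.*

PROOF. Let $\mu=|\sigma(|G|)|>0$. After passing to an irreducible principal submatrix and applying a diagonal similarity, we may assume that $(b_{ij})=|G|/\mu$ is stochastic.

Let $\xi_j$ be independent variables in $[1,2n]$ with $\Pr(\xi_j\ge t)=1/t$ on that interval. Their mean is $L=1+\log2n$. The matrix $G'=G\operatorname{diag}(\xi_j/L)$ has $\mathrm E\,\nu(G')=\nu(G)$, so $\nu(G')<1$ with probability at least $\frac12$.

In each row, the entries $b_{ij}\ge1/2n$ sum to at least $\frac12$. For each of them, $\xi_jb_{ij}\ge1/2L$ with probability $\min(1,2Lb_{ij})$. So a given row contains no such success with probability at most $e^{-L}=1/(2en)$.

Hence there is an outcome in which $\nu(G')<1$ and every row of $G'$ has an entry of modulus at least $\mu/2L^2$. These entries contain a cycle, and Lemma 2 gives $\mu/2L^2\le2$. ∎

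*Majorants.* For a power series $\varphi=\sum\varphi_jx^j$, put $[\varphi]_r=\sum|\varphi_j|r^j$. This norm is submultiplicative. Let $\mathcal M_t(\varphi)$ be the geometric mean of $|\varphi|$ on $|x|=t$. If $p$ is a polynomial of degree at most $S$, then (cf. Mahler [8])

$$[p]_r\le(1+r/t)^S\mathcal M_t(p),\qquad [p]_r\le\exp\int_0^\infty\log\mathcal M_t(p)\,\frac{r\,dt}{(r+t)^2}. \tag{4}$$

It suffices to check these for a factor $x-\zeta$, for which $[x-\zeta]_r=r+|\zeta|$ and $\mathcal M_t(x-\zeta)=\max(t,|\zeta|)$. The same factorization shows that $t^{-S}\mathcal M_t(p)$ is nonincreasing, and that $t^{-1}\mathcal M_t(p)$ is nondecreasing if $p(0)=0$.

If $q=\det(I-xP)$, where $P$ is $S\times S$ and $|\sigma(P)|\le1$, then for $r<1$

$$[q]_r\le(1+r)^S,\qquad[1/q]_r\le(1-r)^{-S},\qquad\mathcal M_r(q)=1. \tag{5}$$

We use two more known facts. The first is Kingman's convexity theorem [7] in integral form. Let $X$ be a random nonnegative matrix whose entries have integrable $\log^+$, and let $\bar X_{ij}=\exp\mathrm E\log X_{ij}$. Then

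$$\log|\sigma(\bar X)|\le\mathrm E\log|\sigma(X)|. \tag{6}$$

Indeed, the geometric mean is superadditive, so the sum of the entries of $\bar X^m$ is at most the geometric mean of the corresponding sum for $X^m$. Take $m$th roots and use Fatou's lemma.

The second is the Bohnenblust–Hille inequality for the Boolean cube [5, Theorem 1.1]. It states that the Fourier–Walsh coefficients of a real function $h$ of degree at most $m$ have $\ell_{2m/(m+1)}$ norm at most $C^{\sqrt{m\log m}}\max|h|$.

Write a function on $\{0,1\}^{S-1}$ as $h=\sum_Jh_J\prod_{s\in J}d_s$, and put $|h|_1=\sum|h_J|$. This norm is submultiplicative. If $h$ has degree at most $m$, then it involves at most $S^m$ Walsh functions, each of norm at most $3^m$. Hölder's inequality therefore gives

$$|h|_1\le C^mS^{(m-1)/2}\max|h|. \tag{7}$$

**4. Maximal growth: periodic policies.** In this section $N$ is fixed and $\lambda_N<1$. We bound the growth of an arbitrary policy by a circuit whose steps may call for different actions. We then show that the steps of a shortest nearly extremal circuit do not conflict, so that one periodic policy carries out all of them.

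*The periodic system.* A *node* is a pair consisting of a state and a *stage* in $\{1,\dots,N\}$. There are $n=SN$ nodes. A policy $\pi=(f_1,\dots,f_N,f_1,\dots)$ of period $N$ assigns an action to each node.

Let $\mathbf P(\pi)$ be the $n\times n$ matrix whose $(\tau,\tau-1)$ block is $P(f_\tau)$ for $2\le\tau\le N$, whose $(1,N)$ block is $xP(f_1)$, and whose other blocks vanish. Its row at a node depends only on the action at that node. Also

$$q_\pi\equiv\det(I-\mathbf P(\pi))=\det(I-xP(f_N)\cdots P(f_1))$$

is a polynomial of the kind in (5).

Fix a reference policy $o$ of period $N$. For policies $g,\pi$ of period $N$, put

$$R(g,\pi)=[\mathbf P(g)-\mathbf P(o)][I-\mathbf P(\pi)]^{-1},\qquad H(g)=R(g,o).$$

Then $R(g,\pi)=H(g)[I-H(\pi)]^{-1}$. We use the subscripts $0$ and $+$ for the constant term of a series in $x$ and for the remainder.

The entry $R_0(g,\pi)_{ji}$ vanishes unless the stage of $j$ exceeds that of $i$. It depends only on the action of $g$ at $j$ and on the actions of $\pi$ at stages strictly between those of $i$ and $j$. With $J(\pi)=[I-H_0(\pi)]^{-1}=I+R_0(\pi,\pi)$, we have

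$$R_+(g,\pi)=[H_+(g)+R_0(g,\pi)H_+(\pi)]\,J(\pi)\sum_{l\ge0}[H_+(\pi)J(\pi)]^l. \tag{8}$$

For $0\le r<1$, define nonnegative matrices $u$ and $v$ by

$$u(i,i)=1,\qquad u(j,i)=\max_{g,\pi}|R_0(g,\pi)_{ji}|\quad(j\ne i),\qquad v(j,i)=\max_g[H_+(g)_{ji}]_r.$$

LEMMA 4. *Changing $\pi$ at one node $k$ changes $R_0(g,\pi)_{ji}$ by at most $2u(j,k)u(k,i)$, and does not change it if $k\in\{i,j\}$. Moreover,*

$$u(j,k)u(k,i)\le2u(j,i)\qquad\text{for all }i,j,k. \tag{9}$$

PROOF. If $\pi'$ and $\pi$ differ only at $k$, the resolvent identity gives

$$R_0(g,\pi')_{ji}-R_0(g,\pi)_{ji}=R_0(g,\pi')_{jk}\,[R_0(\pi',\pi)_{ki}-R_0(\pi,\pi)_{ki}].$$

This proves the first assertion. For (9) we may assume that the stages of $i,k,j$ strictly increase. Let $\pi$ agree with $o$ at $k$, so that the last term vanishes. The two remaining factors depend on disjoint sets of choices, so their moduli can be maximized simultaneously. ∎

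*Circuits.* A *circuit of length* $m$ is a cyclic sequence of nodes $i_1,j_1,\dots,i_m,j_m$. Its $\alpha$th *$u$-step* goes from $i_\alpha$ to $j_\alpha$ and has weight $u_\alpha=u(j_\alpha,i_\alpha)$. Its $\alpha$th *$v$-step* goes from $j_\alpha$ to $i_{\alpha+1}$ and has weight $v_\alpha=v(i_{\alpha+1},j_\alpha)$. The weight of the circuit is $\prod u_\alpha v_\alpha$.

Let $\mu(r)$ be the maximum, over all circuits, of the weight raised to the power $1/m$. A circuit can be cut at a repeated $i_\alpha$, so lengths $m\le n$ suffice. Hence $\mu$ is continuous, and $\mu(0)=0$.

LEMMA 5. *If $0<r<1$ and $\mu(r)<n^{-2}$, then $\Lambda^N\le1/r$.*

PROOF. Apply an arbitrary sequence of transition matrices to an initial vector, and divide time into blocks of length $N$. Let $\pi_l$ list the actions used in block $l$, and let $\mathbf v_l$ list the $N$ vectors obtained in that block. We take $\mathbf v_0=\xi$, where $\xi$ contains the initial vector at stage $N$ and zeros elsewhere, and we take $\pi_0=o$.

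Define $y_l$ by $\sum y_lx^l=[I-\mathbf P(o)]\sum\mathbf v_lx^l$. Writing $H_e$ for the coefficient of $x^e$ in $H$, the dynamics become

$$y_l=J(\pi_l)\Big(\xi\,1_{\{l=0\}}+\sum_{e=1}^lH_e(\pi_l)\,y_{l-e}\Big).$$

So the componentwise maximum $Y$ of $r^l|y_l|$ over any finite range $0\le l\le L$ satisfies $Y\le u|\xi|+uvY$.

The spectral radius of a nonnegative $n\times n$ matrix is at most $n$ times its largest geometric cycle mean. Therefore $|\sigma(uv)|\le n^2\mu(r)<1$, and $Y\le(I-uv)^{-1}u|\xi|$. This bound is independent of $L$ and of the policy. The entries of $[I-\mathbf P(o)]^{-1}$ have finite majorants at $r$, so $r^l\mathbf v_l$ is also uniformly bounded. ∎

Put $\theta=2^{-7}n^{-3}$ and $\varepsilon=2^{-12}n^{-7}$. Call a circuit of length $m$ *heavy* if its weight is at least $\theta\varepsilon^m$.

LEMMA 6. *Suppose $\mu(r)=\varepsilon$. There are a heavy circuit and a single policy $\pi$ of period $N$ such that, for each $\alpha$,*

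$$\max_g|R_0(g,\pi)_{j_\alpha i_\alpha}|\ge\tfrac12u_\alpha\quad\text{if }i_\alpha\ne j_\alpha,\qquad\max_g[R_+(g,\pi)_{i_{\alpha+1}j_\alpha}]_r\ge\tfrac12v_\alpha. \tag{10}$$

PROOF. Choose a shortest heavy circuit, with length $m$ and weight $W$. There cannot be two circuits whose lengths sum to $m$ and whose weights have product at least $\theta W$. For one of them would be heavy and shorter.

Call a node $k\notin\{i_\alpha,j_\alpha\}$ *relevant to* $\alpha$ if

$$u(j_\alpha,k)u(k,i_\alpha)>u_\alpha/4n.$$

Its stage then lies strictly between those of $i_\alpha$ and $j_\alpha$.

No node is relevant to two different indices. Otherwise insert it in both $u$-steps, and cut the resulting closed walk at its two occurrences. Two applications of (9) merge the consecutive $u$-steps. We obtain two circuits with total length $m$ whose weights have product at least $W/64n^2\ge\theta W$, which is impossible.

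For each $\alpha$ with $i_\alpha\ne j_\alpha$, let $\pi^\alpha$ be a policy attaining $u_\alpha$. Let $\pi$ agree with $\pi^\alpha$ at the nodes relevant to $\alpha$, and with $o$ at the nodes relevant to no index. We can pass from $\pi^\alpha$ to $\pi$ by changing at most $n$ nodes, none relevant to $\alpha$. Lemma 4 now gives the first part of (10).

For the second part, choose $g$ attaining $v_\alpha$ and expand the $(i_{\alpha+1},j_\alpha)$ entry of (8). Its terms correspond to paths from $j_\alpha$ to $i_{\alpha+1}$ that alternate $u$-steps and $v$-steps, beginning and ending with a $u$-step. The majorant of each term is at most the weight of its path. The term $H_+(g)_{i_{\alpha+1}j_\alpha}$ has majorant $v_\alpha$. We show that the other terms contribute at most $v_\alpha/2$.

Consider another nonzero term with one $v$-step, along the path $j_\alpha,k_1,k_2,i_{\alpha+1}$. Either $k_1\ne j_\alpha$ or $k_2\ne i_{\alpha+1}$. Let $k$ be $k_1$ in the first case and $k_2$ otherwise. Row $k$ of $H(\pi)$ is nonzero, so $\pi$ differs from $o$ at $k$, and $k$ is relevant to some $\beta$.

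If $k$ was taken to be $k_1$, its stage is later than that of $j_\alpha$, so $\beta\ne\alpha$. If it was taken to be $k_2$, its stage is earlier than that of $i_{\alpha+1}$, so $\beta\ne\alpha+1$. Substitute the path for the $\alpha$th $v$-step, and insert $k$ in the $\beta$th $u$-step. In either case the closed walk visits $k$ twice, and both arcs between the visits contain a $v$-step.

Cut at $k$ and apply (9) three times. If the path had weight at least $v_\alpha/4n^2$, the two resulting circuits would have weights with product at least $W/(4n\cdot4n^2\cdot8)=\theta W$. This is impossible. There are fewer than $n^2$ such terms, so they contribute at most $v_\alpha/4$.

Finally, consider a path of weight $w$ with $l\ge2$ $v$-steps. Substituting it for the $\alpha$th $v$-step and applying (9) twice gives a circuit of length $m+l-1$. Hence $Ww/4v_\alpha\le\varepsilon^{m+l-1}$, and so $w\le4v_\alpha\varepsilon^{l-1}/\theta$. There are $n^{2l}$ such paths. Their total contribution is at most

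$$\frac{4v_\alpha}{\theta}\sum_{l\ge2}n^{2l}\varepsilon^{l-1}\le\frac{8\varepsilon n^4v_\alpha}{\theta}=\frac{v_\alpha}4.\qquad∎$$

THEOREM 1. *For all $S$ and $N$, every dynamic program with $S$ states satisfies $\Lambda\le(8SN)^{14/N}\lambda_N$.*

PROOF. Put $r_1=1/4S$ and $r_2=1/4S^2$. If $\mu(r_2)\le\varepsilon$, Lemma 5 gives $\Lambda^N\le4S^2$. Otherwise choose $r<r_2$ with $\mu(r)=\varepsilon$. Then $\Lambda^N\le1/r$, and we must bound $r$ from below.

Take the circuit and the policy $\pi$ from Lemma 6, and discard the $u$-steps with $i_\alpha=j_\alpha$. A closed walk with at most $2m$ steps remains. Write

$$\hat R(g)=[\mathbf P(g)-\mathbf P(\pi)][I-\mathbf P(\pi)]^{-1},$$

so that $R(g,\pi)=\hat R(g)-\hat R(o)$. By (10), we can attach to each step $e$, from $i$ to $j$, an entry $\varphi_e=\hat R(g_e)_{ji}$ with the following property. The weight of $e$ is at most $4|\varphi_e(0)|$ if $e$ is a $u$-step, and at most $4[\varphi_e-\varphi_e(0)]_r$ if it is a $v$-step.

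Decompose the walk into simple cycles. Since $\varphi_e$ depends only on the action of $g_e$ at $j$, one policy $g$ serves for all steps of a simple cycle. Each principal minor of $I-\hat R(g)$ equals $q_{\pi'}/q_\pi$, where $\pi'$ agrees with $g$ on the nodes of the minor and with $\pi$ elsewhere. For $|x|=r_1$, this ratio has modulus at most $[(1+r_1)/(1-r_1)]^S\le2$. By (3) and Lemma 2, $\prod_e|\varphi_e(x)|\le(20n)^{2m}$ on that circle. Therefore

$$\prod_e\mathcal M_{r_1}(\varphi_e)\le(20n)^{2m}.$$

By Cramer's rule, $q_\pi\varphi_e$ is a determinant in which $x$ occurs, linearly, in only $S$ columns. It is therefore a polynomial of degree at most $S$. Now (4) and (5) give $[\varphi_e]_{r_2}\le4\mathcal M_{r_1}(\varphi_e)$. Also $|\varphi_e(0)|\le[\varphi_e]_{r_2}$ and $[\varphi_e-\varphi_e(0)]_r\le(r/r_2)[\varphi_e]_{r_2}$. Consequently

$$(\theta\varepsilon)^m\le\theta\varepsilon^m\le W\le(320n)^{2m}(r/r_2)^m.$$

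Thus $1/r\le2^{38}n^{12}S^2\le(8n)^{14}$. ∎

COROLLARY 1. *If $S\ge4$ and $N\le\sqrt S$, then $S^{1/(3N)}\le\kappa_N(S)\le S^{42/N}$.*

PROOF. In this range $\lfloor S/N\rfloor\ge S^{1/3}$ and $8SN\le S^3$. Apply (1) and Theorem 1. ∎

**5. Maximal growth: stationary policies.** In this section $\lambda_1<1$, $S\ge8$, $\gamma=\gamma_S$ and $r=1/\gamma$. In particular $Sr\le5/6$.

We single out the state whose diagonal entry varies most. Acting alone, it produces growth at most $\gamma$, with a definite loss whenever it departs from Example 1. We show that its interaction with the other states is a small multiple of that loss.

*Products of companion matrices.* The convex decomposition in the next proof is due to Fam and Meditch [6].

LEMMA 7. *Let $\Gamma_1,\dots,\Gamma_m$ be real $S\times S$ companion matrices with spectral radii at most one. Suppose their traces $\tau_j$ lie in an interval of length $2S-\Delta$, where $0\le\Delta\le2S$. Put $\ell_j=(S-|\tau_j|+\Delta)/S$. Then*

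$$|e_1^T\Gamma_1\cdots\Gamma_me_1|\le C\gamma^m\exp\Big(-c\sum_j\ell_j\Big).$$

PROOF. Let $T_n$ be the $n\times n$ lower triangular matrix with ones on the diagonal and twos below it. Since $T_n+T_n^T$ has rank one, Lemma 1 applied to $T_n$ and $-T_n^T$ gives $\|T_n\|=\gamma_n$.

Let $Z_{ij}=\operatorname{sgn}(i-j)$, and consider the matrices $U=Z+\mathbf 1w^T$. Their characteristic polynomials are affine in $w$. If the first $k$ entries of $w$ are $-1$ and the rest are $+1$, we obtain

$$U_k=\operatorname{diag}(-T_k^T,\,T_{S-k}),\qquad\text{with characteristic polynomial }\chi_k=(z+1)^k(z-1)^{S-k}.$$

For $-1\le\zeta\le1$, the factor $z-\zeta$ is a convex combination of $z-1$ and $z+1$. For complex $|\zeta|\le1$,

$$(z-\zeta)(z-\bar\zeta)=\tfrac14|1+\zeta|^2(z-1)^2+\tfrac12(1-|\zeta|^2)(z^2-1)+\tfrac14|1-\zeta|^2(z+1)^2$$

is also a convex combination. So every real monic polynomial of degree $S$ with roots in the closed unit disk has the form $\mathrm E\chi_k$. Here $k$ is a sum of independent variables, one for each real factor, each lying between zero and the degree of its factor. The matrix $U=\mathrm EU_k=Z+\mathbf 1w^T$ has this characteristic polynomial, and the entries of $w$ lie in $[-1,1]$.

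Let $U^{(j)}=Z+\mathbf 1w_j^T$ correspond in this way to $\Gamma_j$, and let $U^{(0)}=Z+\mathbf 1w_0^T$ correspond to $z^S$. The vector $\mathbf 1$ is cyclic for $U^{(0)}$. Otherwise all the matrices $U$ would induce the same map on a nonzero quotient space, and $\chi_0,\chi_S$ would share a root. In the basis $\mathbf 1,U^{(0)}\mathbf 1,(U^{(0)})^2\mathbf 1,\dots$, each $U^{(j)}$ becomes $\Gamma_j$. It follows that

$$|e_1^T\Gamma_1\cdots\Gamma_me_1|=|(w_1-w_0)^TU^{(2)}\cdots U^{(m)}\mathbf 1|\le2S\,\|U^{(2)}\cdots U^{(m)}\|. \tag{11}$$

Let $U$ have trace $\tau=S-2\mathrm Ek$, and put $d=1-|\tau|/S$. Then $\min(\mathrm Ek,S-\mathrm Ek)=Sd/2$. The summands of $k$ have range at most two, so $\operatorname{Var}k\le Sd$. Hence $\mathrm E\,k(S-k)\ge S^2d/4-Sd\ge S^2d/8$. Since $\gamma_n\le\gamma n/S$ for $n\le S$,

$$\|U\|\le\gamma\,\mathrm E\max(k,S-k)/S\le\gamma\big(1-\mathrm E\,k(S-k)/S^2\big)\le\gamma(1-d/8). \tag{12}$$

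We claim that any two of our matrices satisfy

$$\|UU'\|\le\gamma^2e^{-c(\ell+\ell')}. \tag{13}$$

Note that $\ell+\ell'=d+d'+2\Delta/S\le6$. Thus (12) proves (13) if $d+d'\ge10^{-3}$. It also does so if $\tau\tau'\le0$. For then $|\tau|+|\tau'|\le2S-\Delta$, which gives $\ell+\ell'\le3(d+d')$.

In the remaining case the traces have the same sign, say positive, and $d+d'<10^{-3}$. Since $\tau$ is the sum of the entries of $w$,

$$\|U-T_S\|=\sqrt S\,\|w-\mathbf 1\|\le S\sqrt{2d},$$

and likewise for $U'$. The matrix $T_S^2$ has ones on its diagonal and $4j$ on its $j$th subdiagonal. Its Frobenius norm is therefore at most $\sqrt{4/3}\,S^2\le0.8\gamma^2$. Hence $\|UU'\|\le0.9\gamma^2$, which again gives (13). For negative traces, use $-T_S^T$ in place of $T_S$.

Group the factors in (11) in pairs. The lemma follows from (13), $S\le\gamma$ and $\ell_j\le3$. ∎

*The interaction between states.* Let $\delta_s$ be the length of the smallest interval containing all $p(s\mid s,a)$, $a\in A_s$. Every $P(f)$ has trace in $(-S,S)$, so $\sum_s\delta_s\le2S$. Number the states so that $\delta_1$ is largest, and put $\Delta=2S-\delta_1$. Then

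$$\delta_s\le S\quad(s\ne1),\qquad\sum_{s\ne1}\delta_s\le\Delta.$$

Choose $o\in F$ so that $o(1)$ maximizes $p(1\mid1,\cdot)$. Put $A=P(o)$ and $q=\det(I-xA)$. For $a\in A_1$, let $\tau_a$ be the trace of the matrix obtained from $A$ by using $a$ in state 1. Define

$$\ell(a)=(S-|\tau_a|+\Delta)/S\in(0,3].$$

Since $\tau_{o(1)}\ge\delta_1-S=S-\Delta$, we have $\ell(o(1))\le2\Delta/S\le2\ell(a)$ for all $a$.

Let $\epsilon=\pm1$ satisfy $\epsilon\tau_a=|\tau_a|$. If $f(1)=a$, then $S-\epsilon\operatorname{tr}P(f)\le S\ell(a)$. The inequality $\operatorname{Re}(1-z^m)\le m^2\operatorname{Re}(1-z)$ holds on the unit circle, and hence on the disk. Summing it over the eigenvalues of $\epsilon P(f)$ gives

$$0\le S-\epsilon^m\operatorname{tr}P(f)^m\le m^2S\ell(a)\qquad\text{whenever }f(1)=a. \tag{14}$$

For $f\in F$, put

$$M=[I-xP(f)][I-xA]^{-1},\qquad B=qM,\qquad b_s=p(s\mid s,f(s))-p(s\mid s,o(s)).$$

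The entries of $B$ are polynomials of degree at most $S$, and those off the diagonal vanish at zero. Define a nonnegative matrix $K(f)$ by

$$K_{11}=0,\qquad K_{1t}=[B_{1t}]_r/\ell(f(1))\quad(t\ne1),\qquad K_{st}=\big[M_{st}-I_{st}e^{-b_sx}\big]_r\quad(s\ne1).$$

Row $s$ of $K(f)$ depends only on $f(s)$.

LEMMA 8. *For every $f$, $|\sigma(K(f))|\le CS^{-1/4}\log^2S$.*

PROOF. Write $\ell=\ell(f(1))$. Let $P_J$ have the rows of $P(f)$ in $J$ and the rows of $A$ elsewhere. Put $q_J=\det(I-xP_J)$, so that $\det M_J=q_J/q$.

Define $G(x)$ by

$$G_{11}=0,\qquad G_{1t}=\frac{M_{1t}}{\ell M_{11}}\quad(t\neq1),\qquad G_{st}=e^{b_sx}M_{st}-I_{st}\quad(s\neq1).$$

For $J\subset\{2,\dots,S\}$ with indicator vector $d$, put

$$h=\log\frac{q_J}{q}+x\sum_{s\in J}b_s,\qquad h'=\log\frac{q_{J\cup\{1\}}\,q}{q_J\,q_{\{1\}}}.$$

If $D=\operatorname{diag}(d_1,d)$ with $d_1\in\{0,1\}$, linearity of the determinant in its first row gives

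$$\det(I+DG)=e^{h}\big[1+d_1(e^{h'}-1)/\ell\big]. \tag{15}$$

Use the expansion $\log q_J=-\sum_mx^m\operatorname{tr}P_J^m/m$. The constant and linear terms of $h$ and $h'$ vanish, and their coefficients of $x^m$ have degree at most $m$ in $d$. For $h$, this coefficient has modulus at most $2S/m\le3mS$. For $h'$, apply (14) to $f(1)$ and to $o(1)$. This bounds the coefficient by $mS[\ell+\ell(o(1))]\le3mS\ell$.

By (7), there is an $r_0=cS^{-3/4}<\frac12$ such that $|h|_1\le1/10$ and $|h'|_1\le\ell/10$ for $|x|\le r_0$. The coefficients of the left side of (15) are the principal minors of $G$. Hence

$$1+\nu(G)\le e^{0.1}\big[1+(e^{0.3}-1)/3\big]<\tfrac32\qquad(|x|\le r_0).$$

For $|x|\le\frac12$, the same coefficient bounds and (15) show that every principal minor of $I+G$ has modulus at most $e^{CS|x|^2}$. Lemma 3 and (3) now give

$$|\sigma(|G|)|\le C\log^2S\quad(|x|\le r_0),\qquad|\sigma(|G|)|\le CSe^{CS|x|^2}\log^2S\quad(|x|\le\tfrac12). \tag{16}$$

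Let $B'$ be obtained from $B$ by deleting the diagonal and dividing row 1 by $\ell$. Let $X(t)$ be the matrix with entries $\mathcal M_t(B'_{ij})$. Off the diagonal, $G_{ij}$ is $B'_{ij}$ times a function that has no zeros in the unit disk and equals one at the origin. So these entries have the same geometric means for $t<1$.

By (6), the bounds (16) apply to $X(t)$. The monotonicity properties following (4) give $X(t)\le(t/r_0)X(r_0)$ for $t\le r_0$, and $X(t)\le(2t)^SX(\frac12)$ for $t\ge\frac12$. Altogether,

$$\log|\sigma(X(t))|\le\log\frac{Ct\log^2S}{r_0}+\psi(t),\qquad
\psi(t)=\begin{cases}0,&t\le r_0,\\ \log S+CSt^2,&r_0<t\le\frac12,\\ \log S+CS+S\log2t,&t>\frac12.\end{cases}$$

Integrate against the probability density $r/(r+t)^2$. The mean of $\log t$ is $\log r$. The mean of $\psi$ is at most $(r/r_0)\log S+CSr\le C$. By (4) and (6), the matrix with entries $[B'_{ij}]_r$ therefore has spectral radius at most $C(r/r_0)\log^2S\le CS^{-1/4}\log^2S$.

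By (5), the off-diagonal part of $K(f)$ is at most $C$ times that matrix. For $s\ne1$ we have $K_{ss}=[e^{-b_sx}(e^h-1)]_r$ with $J=\{s\}$, and this is at most $CSr^2\le C/S$. The lemma follows. ∎

*The exact constant.*

THEOREM 2. *There is an absolute constant $S_0$ such that, for $S\ge S_0$, every real dynamic program with $S$ states satisfies $\Lambda\le\cot(\pi/4S)\,\lambda_1$. Equality holds in Example 1 with $N=1$ and $k=S$.*

PROOF. The matrices $K(f)$ form a nonnegative dynamic program. Hoffman's lemma [15, Lemma 3] says that one positive diagonal similarity brings all their row sums below any number exceeding their largest spectral radius. By Lemma 8, there is thus a positive vector $\omega$ such that

$$K(f)\omega\le\eta\omega\quad\text{for all }f,\qquad\eta=CS^{-1/4}\log^2S.$$

Fix a policy, a horizon $N$ and a vector $\xi$. Put $v_j=P(f_{j+1})\cdots P(f_N)\xi$ for $0\le j\le N$, and $v_j=0$ for $j>N$. Let $E$ be the shift, $(Ev)_j=v_{j+1}$. For scalar sequences that vanish beyond $N$, put

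$$\|y\|_*=\max_jr^{N-j}|y_j|.$$

A power series $\varphi(E)$ has norm at most $[\varphi]_r$ on these sequences.

Let $y=(I-EA)v$, with component sequences $y^1,\dots,y^S$, and let $Y=\max_s\|y^s\|_*/\omega_s$. The definition of $v$ says that

$$\sum_t\big(M_{st}(E)y^t\big)_j=\xi_s1_{\{j=N\}}, \tag{17}$$

where $M$ is formed from $f_{j+1}$.

First let $s\ne1$. Let $\zeta_j$ be the value of $-b_s$ under $f_{j+1}$. Then (17) reads $(e^{\zeta_jE}y^s)_j=g_j$, where $\|g\|_*\le|\xi_s|+\eta\omega_sY$.

All the $\zeta_j$ lie in an interval of length at most $S$ that contains zero. We use the classical estimate for successive derivatives at prescribed points (see [13]). The polynomial $\Phi(\zeta)=\sum_jy_j^s\zeta^j/j!$ satisfies $\Phi^{(j)}(\zeta_j)=g_j$. On that interval, therefore,

$$\max|\Phi^{(j)}|\le|g_j|+S\max|\Phi^{(j+1)}|.$$

Since $y_j^s=\Phi^{(j)}(0)$ and $Sr\le5/6$, iteration gives

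$$\|y^s\|_*\le6(|\xi_s|+\eta\omega_sY). \tag{18}$$

Now let $s=1$, and put $z^t=q(E)^{-1}y^t$. By (5), $\|z^t\|_*$ and $\|y^t\|_*$ agree within an absolute constant factor. With $\ell_j=\ell(f_{j+1}(1))$, equation (17) becomes

$$\big(B_{11}(E)z^1\big)_j=g_j,\qquad r^{N-j}|g_j|\le|\xi_1|1_{\{j=N\}}+C\ell_j\eta\omega_1Y.$$

Here $B_{11}=\det(I-xP)$, where $P$ uses $f_{j+1}(1)$ in state 1 and $o$ elsewhere. Let $\Gamma_j$ be the companion matrix of the characteristic polynomial of this $P$. Solving the recurrence gives

$$z^1_j=\sum_{m\ge j}\big(e_1^T\Gamma_j\cdots\Gamma_{m-1}e_1\big)g_m.$$

The traces of the $\Gamma_j$ lie in an interval of length $\delta_1=2S-\Delta$. By Lemma 7,

$$r^{N-j}|z_j^1|\le C|\xi_1|+C\eta\omega_1Y\sum_{m=j}^N\ell_m\exp\big[-c(\ell_j+\dots+\ell_{m-1})\big].$$

Since $\ell_m\le3$, the sum is at most $e^{3c}\int_0^\infty e^{-ct}\,dt$. Thus (18) holds for $s=1$ as well, with $C$ in place of 6.

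We have shown that $Y\le C\max_s(|\xi_s|/\omega_s)+C\eta Y$. For $S\ge S_0$ we have $C\eta\le\frac12$, so $Y$ is bounded independently of $N$ and of the policy. Since $v=(I-EA)^{-1}y$ and $|\sigma(A)|<1$, the vector $r^Nv_0=\gamma^{-N}P^N(\pi)\xi$ is also uniformly bounded. Hence $\Lambda\le\gamma$. Example 1 supplies the reverse inequality. ∎

**6. Transience and stochastic matrices.** For nonnegative matrices, transience of all stationary policies implies transience of all policies [15, Corollary 4]. For signed matrices a margin is needed. A margin polynomial in $S$ and $N$ over one whole period suffices.

COROLLARY 2. *For a real dynamic program with $S$ states, each of the following conditions implies that every policy is transient.*

$1^0$. *For some $N$, $|\sigma(P^N(\pi))|<(8SN)^{-14}$ for all $\pi$.*

$2^0$. *$S\ge S_0$ and $|\sigma(P(f))|<\tan(\pi/4S)$ for all $f$.*

*Conversely, let $N\le S$ and $k=\lfloor S/N\rfloor$. There is a program with $S$ states in which $|\sigma(P^N(\pi))|=\tan(\pi/4k)$ for all $\pi$, and some policy of period $2N$ is not transient.*

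PROOF. Each condition gives $\Lambda<1$, by Theorem 1 or Theorem 2. For the converse, multiply the matrices of Example 1 by $\gamma_k^{-1/N}$. ∎

Now suppose that the $P(f)$ are stochastic. Define $\tilde\lambda_N$ and $\tilde\Lambda$ from the maps they induce on $\mathbb R^S/\mathbb R\mathbf 1$. Thus $\tilde\lambda_1$ is the largest modulus of a subdominant eigenvalue of a stationary policy. The number $\tilde\Lambda$ is the slowest geometric rate at which the rows of $P^N(\pi)$ approach one another.

COROLLARY 3. *For $S\ge2$, the smallest constant $\tilde\kappa$ such that $\tilde\Lambda\le\tilde\kappa\tilde\lambda_N$ for all stochastic dynamic programs with $S$ states satisfies*

$$\kappa_N(S-1)\le\tilde\kappa\le\kappa_N(S).$$

PROOF. The matrices $P(f)-\mathbf 1e_S^T$ form a signed dynamic program. They annihilate $\mathbf 1$ and induce the same maps on the quotient as the $P(f)$. This proves the upper bound.

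Conversely, start from a signed program with $S-1$ states. For small $\epsilon>0$, the matrices

$$\frac1S\mathbf 1\mathbf 1^T+\epsilon\begin{pmatrix}P(f)&-P(f)\mathbf 1\\0&0\end{pmatrix}$$

form a stochastic dynamic program with $S$ states. They induce $\epsilon P(f)$ on the quotient, which proves the lower bound. ∎
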